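# Sharp Limits on Dealing with Cherry-picking

Claude

*Autonomous unpublished manuscript*

## Abstract

A reporter who evaluates an algorithm on $N$ datasets and publishes $n$ of them can produce an effect where there is none. We determine the smallest true effect that any test can certify while remaining valid against every such reporter. For normal results with $d$ metrics per dataset and $N\ge 2n$, we find this boundary with its exact constant whenever $N/\min(n,d)\to\infty$, and up to constant factors in all other cases. Below the boundary, a reporter can select from pure noise a report whose entire distribution is that of an honest discovery. When $d\ge n$ and $N/n\to\infty$, essentially all the bias that selection can create can also be hidden, so the Bonferroni correction over all subsets is optimal. In lower dimension a test based on extreme results does better. We also find the optimal rate with an inspector, and the boundaries for unknown covariance and for sequential reporting.

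## 1 Introduction

An experiment can be perfectly replicable and still mislead. Public code lets a reader confirm every number in a table, but it does not reveal which rows were left out. This matters in machine learning, where authors often choose a few benchmarks from many.

Komiyama and Maehara [KM18] modeled this practice by a reporter who publishes $n$ out of $N$ normal results. They showed that the standard $p$-value fails. They then calibrated the reported mean against the worst selection, found that this *conservative $p$-value* loses much power, and proposed an *inspector* who checks the report on fresh datasets. They left open the conservative $p$-value for unknown variance and the treatment of sequential procedures.

Behind their work is the question of how much power must be lost. There is reason to hope that the loss is small, because the $n$ best results do not look like a normal sample, and a careful reader could notice. A careful reporter, however, will try to leave no such trace. Settling the question requires optimizing over all tests and all selection rules together.

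We do so for results with any number $d$ of metrics. The model of [KM18] is the case $d=1$.

**Contributions:**

- **Can cherry-picking be hidden completely?** Yes, up to an explicit effect size $\rho_*$. Below it, a reporter with no true effect can imitate an honest report in total variation (Section 3). In high dimension $\rho_*\sim(4d\log(N/n)/n)^{1/4}$. This is far more than any rule that judges datasets separately can produce.

- **Is the conservative $p$-value the best possible?** We give tests that succeed just above $\rho_*$ (Section 4). The conservative $p$-value attains the boundary when $d\ge n$ and $N/n\to\infty$. For $d\le n$ the boundary is $\sqrt{2\log(N/d)}-\sqrt{2\log(n/d)}$, which can be smaller than its threshold by an unbounded factor.

- **How much does an inspector help?** We find the optimal rate for every number $m$ of inspected datasets (Section 5). In high dimension one inspection removes the dependence on $N$. Recovering the power available without cherry-picking requires $m$ of order $n$.

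- **What changes under other assumptions?** With unknown covariance, the boundary is polynomial in $N/n$ rather than logarithmic. Requiring the reporter to decide on each dataset before seeing the next can lower the boundary by an unbounded factor (Section 6).

### 1.1 Related work

**Truncated and missing data:** Ma et al. [MVB+24] showed that a normal mean can be estimated consistently, at a logarithmic rate, when a constant fraction of the data is removed with value-dependent probabilities. High-dimensional estimation in that model is studied in [VPHK26, DKP26], and testing under truncation in [CGWY25]. The usefulness of the tails, and the logarithmic rate for bounded $N/n$ in low dimension, come from this line of work. Its deletion rules are fixed in advance. Our reporter sees the whole pool, and we obtain exact constants.

**Robust testing:** Canonne et al. [CHL+23] determined, up to logarithmic factors, the complexity of mean testing when an adaptive adversary replaces a small fraction of the data. That adversary may fabricate values, whereas ours may only omit them. Vallinayagam, Pensia and Jog [VPJ26] treat deletion for two simple hypotheses, where the reporter has no freedom to choose which alternative to imitate.

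**Strategic and stealthy selection:** Undetectable manipulation is studied for fairness audits in [FHM20] and for collections of published statistics in [Far25]. In [ZCC19, DOS21], selection also takes place under the alternative. We follow [KM18] and measure power on an unbiased report.

**Planted models:** Our reporters use quiet planting [AC08, KZ09]. Planting also gives a proof of the spread lemma [MNSZ22], but that lemma loses a factor $\log n$ in the pool size, which we cannot afford. Our hidden-direction computation follows [DKS17]. Truncating a second moment over all subsets of a planted set follows [BI13], and related spiked covariance models are analyzed in [PWBM18]. To our knowledge, the sharp boundaries below are new.

## 2 Problem Setup

We write $N,n,m$ for the quantities $N_A,N_P,N_I$ of [KM18]. Dataset $i$ yields a vector $v_i\in\mathbb R^d$ of differences between the new algorithm and a baseline. We call $(v_1,\dots,v_N)$ the *pool*.

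**Assumption 1** (Normality). The $v_i$ are independent with law $\mathcal N(\mu,I_d)$, and $N\ge 2n$.

A known covariance reduces to this case by a linear change of variables. Unknown covariance is treated in Section 6.1.

A *reporter* is any rule, possibly randomized, that reads the pool and lists $n$ of its entries without repetition. An *honest report* consists of $n$ independent draws from $\mathcal N(\mu,I_d)$.

### 2.1 Testing

A test sees the reported values and decides between $\mu=0$ and $\|\mu\|\ge\rho$. The alternative says that some unit linear combination of the metrics improves by at least $\rho$.

**Definition 1** (Risk). The optimal risk is
$$
R(\rho)=\inf_{\text{tests}}\Big\{\sup_{\text{reporters}}\mathbb P_0[\text{reject}]+\sup_{\|\mu\|\ge\rho}\mathbb P_\mu[\text{no rejection on an honest report}]\Big\}.
$$

Limits are taken along arbitrary sequences of $(n,N,d)$. If $R(\rho)\to1$, every test of level $\alpha$ against all reporters has worst-case power at most $\alpha+o(1)$.

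**Definition 2** (Imitation). A reporter *imitates* a prior $\pi$ if, under $\mu=0$, the total variation distance between the law of the report and $\int\mathcal N(\mu,I_d)^{\otimes n}\,d\pi(\mu)$ tends to zero.

If $\pi$ can be imitated and $\pi(\|\mu\|\ge\rho)\to1$, then $R(\rho)\to1$.

**Definition 3** (The boundary). Let $L=\log(N/n)$ and $A=\max\{0,\log(n/d)\}$. Let $B>0$ solve
$$
B^2-\frac dn\log\Big(1+\frac{nB^2}{d}\Big)=2L .
$$
Define
$$
\rho_*=\sqrt{B^2+2A}-\sqrt{2A}.
$$

Note that $L+A=\log(N/\min(n,d))$. When this tends to infinity, $\rho_*$ has the following forms.

| Dimension | $\rho_*$, up to a factor $1+o(1)$ |
|---|---|
| $d\le n$ | $\sqrt{2\log(N/d)}-\sqrt{2\log(n/d)}$ |
| $n\le d\ll nL$ | $\sqrt{2\log(N/n)}$ |
| $d\gg nL$ | $(4d\log(N/n)/n)^{1/4}$ |

For comparison, the boundary without selection is of order $d^{1/4}/\sqrt n$.

## 3 Undetectable Selection Bias

Our main theorem shows that every effect smaller than $\rho_*$ can be faked. All proofs are in the appendix.

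**Theorem 1** (Undetectable reporter).

(a) Suppose that $N/\min(n,d)\to\infty$, and fix $\eta\in(0,1)$. Some reporter imitates a prior $\pi$ with $\pi(\|\mu\|\ge(1-\eta)\rho_*)\to1$. Hence $R((1-\eta)\rho_*)\to1$.

(b) Along any sequence, if $d\tau^2/\rho_*^2\to0$, some reporter imitates the prior $\mathcal N(0,\tau^2I_d)$.

The reporter is constructed backwards. We start with an honest report and surround it with $N-n$ artificial results. We choose these so that the whole collection is close in total variation to a pool of pure noise. Given a real pool, the reporter pretends that it arose in this way and draws the report from the posterior distribution.

Two constructions are needed. In low dimension, noise already supplies the bulk of an honest report, and only its upper tail must be planted. The freedom to choose the direction of the effect hides about $d$ such results, which explains the ratios $N/d$ and $n/d$. In high dimension we plant the entire report and shift the unreported results slightly in the opposite direction.

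Suppose instead that each dataset is kept with a fixed probability depending on its own value, with average $n/N$. The reported values then have density at most $N/n$ relative to the null, so their expectation has norm at most $\sqrt{2L}$. When $d\gg nL$, this common model of selection understates the possible bias by an unbounded factor.

## 4 Optimal Conservative Tests

Two statistics suffice to match Theorem 1:
$$
T_{\rm mean}=\frac1n\Big\|\sum_{i\text{ reported}}v_i\Big\|^2,\qquad
T_{\rm tail}(x)=\max_{\|u\|=1}\#\{i\text{ reported}:\langle u,v_i\rangle\ge x\}.
$$
We calibrate the first by a union bound over all $\binom Nn$ subsets. The second can only decrease when results are omitted, so we calibrate it on the whole pool.

**Theorem 2** (Matching tests).

(a) Suppose that $N/\min(n,d)\to\infty$, and fix $\eta\in(0,1)$. Then $R((1+\eta)\rho_*)\to0$. The mean statistic achieves this when $A=o(L)$. The tail statistic achieves it when $A/L$ is bounded away from zero.

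(b) Along any sequence, $R(\omega\rho_*)\to0$ whenever $\omega\to\infty$.

The conservative $p$-value is the exact calibration of the mean statistic, so it is at least as powerful as the union bound. It therefore attains the boundary when $d\ge n$ and $N/n\to\infty$. In that regime, no examination of variances, correlations or outliers can improve even its leading constant.

The conclusion is reversed for $d=1$. For example, if $N=2n\to\infty$, the conservative $p$-value needs $\mu\ge\sqrt{2/\pi}$, the mean of the upper half of a normal distribution. The optimal boundary is $(1+o(1))\log2/\sqrt{2\log n}$. For $d=1$ our proofs give the same boundary for the one-sided alternative $\mu\ge\rho$.

## 5 Inspector Model

After publication, an inspector draws $m\ge1$ independent results from the true distribution. The test may combine these with the report in any way. Let $R_m$ be the resulting optimal risk.

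**Theorem 3** (Optimal inspector). Let
$$
\rho_I^2=\min\Big\{\rho_*^2,\ \frac1m+\sqrt{\frac{d}{m(n+m)}}\Big\}.
$$
Along any sequence of $(n,N,m,d)$, if $\omega\to\infty$, then $R_m(\omega\rho_I)\to0$ and $R_m(\rho_I/\omega)\to1$.

For $m\le n$, the second term is attained by a statistic in the spirit of data splitting [Cox75]. Let $\bar v_P$ and $\bar v_I$ be the reported and inspected means, and put
$$
Z_I=\sqrt m\,\big\langle\bar v_I,\ \bar v_P/\|\bar v_P\|\big\rangle .
$$
Under the null, $Z_I$ is exactly standard normal for every reporter. It requires no knowledge of $N$.

If $d\ge n$, one inspected dataset gives a boundary of order $(d/n)^{1/4}$, the same as knowing that $N=2n$. On the other hand, $m=o(n)$ implies $\rho_I\gg d^{1/4}/\sqrt n$. Thus no inspection much smaller than the report restores the original power.

## 6 Hypothesis Testing under Other Assumptions

### 6.1 Unknown covariance

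Now let $v_i\sim\mathcal N(\mu,\Sigma)$, where $\Sigma$ is positive definite and unknown. The alternative is $\mu^\top\Sigma^{-1}\mu\ge\rho^2$. Define $R_{\rm cov}$ as in Definition 1, with both suprema also taken over $\Sigma$. Put
$$
\sigma(\rho)=\frac{\rho+\sqrt{\rho^2+4}}2,\qquad M(\rho)=\sigma(\rho)\exp\Big(\frac{1-\sigma(\rho)^{-2}}2\Big).
$$

**Theorem 4** (Unknown covariance). Let $n\to\infty$ and $d\le n$, and fix $\eta\in(0,1)$.

(a) Suppose that $d\log(eN/d)=o(n)$. If $N/n\ge(1+\eta)M(\rho)$, then $R_{\rm cov}(\rho)\to1$. If $N/n\le(1-\eta)M(\rho)$, then $R_{\rm cov}(\rho)\to0$.

(b) Suppose that $d/n\to c\in(0,1)$ and $N/n\to\infty$. Then
$$
R_{\rm cov}\big((N/n)^{\frac{1-\eta}{1-c}}\big)\to1,\qquad R_{\rm cov}\big((N/n)^{\frac{1+\eta}{1-c}}\big)\to0 .
$$

The boundary in (a) solves $M(\rho)=N/n$. It is about $0.85$ standard deviations for $N=2n$ and about $6$ for $N=10n$. For large ratios it is asymptotic to $N/(\sqrt e\,n)$. The reporter now gains by choosing results that agree with each other, and the optimal test counts the results in a thin slab.

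For $d=1$, the conservative $p$-value of the $t$-test is also easy to simulate. On subsets with positive mean, $t$ is a decreasing function of $\min_{u>0}\sum_i(1-uv_i)^2$. For each $u$, the best subset consists of the $n$ values nearest to $1/u$. So, as for least trimmed squares [Rou84], it suffices to scan $N-n+1$ blocks of consecutive order statistics.

### 6.2 Sequential reporting

A *sequential reporter* must accept or discard each result before seeing the next, and lists the accepted results in order. Let $R_{\rm seq}$ be the optimal risk against such reporters under Assumption 1. Define $\rho_{\rm seq}>0$ by
$$
\frac{\rho_{\rm seq}^4}{\rho_{\rm seq}^2+d/n}=\Delta^2,\qquad \Delta=\sqrt{2\log N}-\sqrt{2\log n}.
$$

**Theorem 5** (Sequential reporter). Suppose that $n\to\infty$ and $N/n\to\infty$, and fix $\eta\in(0,1)$. Then $R_{\rm seq}((1+\eta)\rho_{\rm seq})\to0$ and $R_{\rm seq}((1-\eta)\rho_{\rm seq})\to1$. The second limit is achieved by a reporter that uses $O(Nd)$ arithmetic operations.

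If $d\ge n$ and $N=n^{1+o(1)}$, then $\rho_{\rm seq}=o(\rho_*)$, so enforcing sequential decisions helps by an unbounded factor. If $N\ge n^{1+c}$ for a fixed $c>0$, the two boundaries have the same order. In that case undetectable selection of nearly maximal strength is computationally easy.

## 7 Conclusion

We have determined how much statistical power must be given up to guard against cherry-picking in the normal model. With few metrics and known covariance, selection leaves evidence in the tails, and a suitable test can use it. With many metrics, selection need leave no evidence, and the conservative correction is optimal. Further gains then require a change of procedure, such as fresh data or sequential decisions.

The following questions remain open:

- **The remaining constant:** when $N/n$ is bounded and $d$ is at least of order $n$, we determine the boundary only up to constant factors. We also do not treat $N/n\to1$.
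- **Computation:** we do not know whether an efficient reporter reaches the exact boundary $\rho_*$ in all regimes, or whether an efficient test does.

## Appendix A Lemmas

Throughout, $\gamma=n/N$ and $f(x)=x-\log(1+x)$, so that $df(nB^2/d)=2nL$. The function $f$ is convex, with $f(0)=0$. We write $Z$ for a standard normal variable, $\phi$ for its density and $\bar\Phi$ for its survival function. Constants $C$ may depend on fixed parameters such as $\eta$. To prove a limit we pass to subsequences freely.

**Fact 1** (Size of the boundary). Let $\rho_0=\sqrt{2L+2A}-\sqrt{2A}$, so that $\rho_0\sqrt{2A}+\rho_0^2/2=L$. Then
$$
\max\{2L,\,2\sqrt{dL/n}\}\le B^2\le 2L+2\sqrt{dL/n},\qquad 1\le\rho_*/\rho_0\le B^2/(2L).
$$

The first chain follows from $f(x)\le\min(x,x^2/2)$ and $f(y+\sqrt{2y})\ge y$. The second follows from concavity of $x\mapsto\sqrt{x+2A}-\sqrt{2A}$.

**Fact 2** (Standard tail bounds). Let $x,t,\rho\ge0$.

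(i) $\mathbb P[\chi_d^2\ge d(1+x)]\le e^{-df(x)/2}$ and $\mathbb P[\chi^2_d\ge d+2\sqrt{dx}+2x]\le e^{-x}$.

(ii) $\bar\Phi(t+\rho)\le\bar\Phi(t)e^{-\rho t-\rho^2/2}$.

(iii) Let $s$ be the inner product of two independent uniform unit vectors in $\mathbb R^d$. Then $\mathbb P[|s|>x]\le2e^{-dx^2/2}$, and $\mathbb Ee^{xds^2}\le(1-2x)^{-1/2}$ for $x<1/2$. For $d\ge3$, the density of $s$ is at most $\sqrt d\,(1-s^2)^{(d-3)/2}$.

(iv) Let $j$ be the intersection size of two independent uniform $n$-subsets of $\{1,\dots,N\}$. Then $\mathbb P[j=k]\le\binom nk\gamma^k$, and
$$
\mathbb P[|j-n\gamma|\ge nx]\le2\exp\Big(-n\max\Big\{2x^2,\ \frac x2\log\Big(1+\frac x\gamma\Big)\Big\}\Big).
$$

The last bound combines the inequalities of Hoeffding and Bennett, which apply to sampling without replacement by [Hoe63, Theorem 4].

**Fact 3** (Hypercontractivity [Nel73]). Let $a$ be square integrable under the normal law, with coefficients $a_k$ in the orthonormal Hermite basis. If $Z,Z'$ are jointly standard normal with correlation $s$, then $\mathbb E[a(Z)a(Z')]=\sum_ka_k^2s^k$. For $0<q\le1$,
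$$
\sum_ka_k^2q^k\le\big(\mathbb E|a(Z)|^{1+q}\big)^{2/(1+q)}.
$$

**Fact 4** (Normal posterior). Under the prior $\mathcal N(0,\tau^2I_d)$, the posterior after $i$ honest results is $\mathcal N(\hat\mu_i,\tau_i^2I_d)$, where $\tau_i^2=\tau^2/(1+i\tau^2)$. Marginally, $\hat\mu_i\sim\mathcal N(0,i\tau^2\tau_i^2I_d)$.

**Lemma 1** (Planting). Consider a joint law of an artificial pool and a list of $n$ distinct indices. Suppose that the listed values are within $o(1)$ in total variation of a law $H$. Let $\Lambda$ be the density of the artificial pool relative to the null pool.

If $\mathbb E_0|\Lambda-1|\to0$, then some reporter produces, under the null, a report within $o(1)$ of $H$. The condition holds if there is $0\le\tilde\Lambda\le\Lambda$ with $\mathbb E_0\tilde\Lambda\to1$ and $\mathbb E_0\tilde\Lambda^2\le1+o(1)$.

*Proof.* Let the reporter draw the indices from their conditional law given the pool. Applying the same randomized rule to two pools cannot increase total variation. For the last claim, $\mathbb E_0(\tilde\Lambda-1)^2\to0$ and $\mathbb E_0(\Lambda-\tilde\Lambda)\to0$. ∎

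**Lemma 2** (Hidden direction). Fix $q\in(0,1]$. Let $a\ge0$ be square integrable under the normal law, with $\mathbb Ea(Z)=1$ and $\mathbb E[Za(Z)]=0$. Suppose that $\zeta=\mathbb Ea(Z)^{1+q}-1$ satisfies $\zeta\to0$ and $N\zeta=o(d)$. Put $\Lambda_u=\prod_{i\le N}a(\langle u,v_i\rangle)$, and let $\Lambda$ be its average over uniform unit vectors $u$. Then $\mathbb E_0|\Lambda-1|\to0$.

*Proof.* We have $\mathbb E_0\Lambda_u^{1+q}\le e^{N\zeta}$. If $d$ is bounded, Jensen's inequality gives $\mathbb E_0[\Lambda_u\log\Lambda_u]\le N\zeta/q\to0$. Pinsker's inequality then proves the claim, even for a fixed $u$.

Suppose that $d\to\infty$. Let $\tilde\Lambda_u=\Lambda_u\mathbf 1\{\Lambda_u\le e^{q^2d/4}\}$, with average $\tilde\Lambda$. Then $1-\mathbb E_0\tilde\Lambda\le e^{N\zeta-q^3d/4}\to0$.

Let $s=\langle u,u'\rangle$. Since $a_0=1$ and $a_1=0$, Fact 3 gives, for $|s|\le q$ and $\zeta\le1$,
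$$
\mathbb E_0[\Lambda_u\Lambda_{u'}]=\Big(1+\sum_{k\ge2}a_k^2s^k\Big)^N\le\Big(1+\frac{s^2}{q^2}\big((1+\zeta)^2-1\big)\Big)^N\le e^{3N\zeta s^2/q^2}.
$$
By Fact 2(iii), these pairs contribute at most $1+o(1)$ to $\mathbb E_0\tilde\Lambda^2$. For all pairs, $\mathbb E_0[\tilde\Lambda_u\tilde\Lambda_{u'}]\le e^{q^2d/4}$. Hence pairs with $|s|>q$ contribute at most $2e^{-q^2d/4}$. Apply the last claim of Lemma 1. ∎

**Lemma 3** (A moment bound). Let $L>0$, $A\ge0$ and $\eta\in(0,1)$. Put $\theta=\eta^2/32$ and $p=e^{-(1-\theta)L}$. For $0<\rho\le(1-\eta)\rho_0$, there is $r\in[\eta/4,\,L/\rho^2]$ with
$$
p^re^{r(1+r)\rho^2/2}\le e^{-A-2\theta(L+A)}.
$$

*Proof.* Let $t=(1-\theta)L/\rho-\rho/2$ and $r=t/\rho\le L/\rho^2$. The left side equals $e^{-t^2/2}$.

Put $T=\sqrt{2L+2A}$. We have $L/\rho_0\ge T/2$ and $(1-\theta)/(1-\eta)\ge1+\eta/2$. Therefore
$$
t\ge(1+\eta/2)L/\rho_0-\rho_0/2\ge\sqrt{2A}+\eta T/4 .
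$$
This gives $t^2/2\ge A+2\theta(L+A)$. Since $\rho\le T$, it also gives $r\ge\eta/4$. ∎

**Lemma 4** (Counting). Fix $0<\kappa<\kappa'$. Suppose that $d\le N$ and $d\log(eN/d)=o(k)$. Draw $N$ independent points from any law on $\mathbb R^d$. With probability tending to one, uniformly in the law, every intersection of two half-spaces with expected count at most $\kappa k$ contains fewer than $\kappa'k$ points.

*Proof.* We use the relative deviation inequality of Vapnik and Chervonenkis [BBL05, Theorem 5.1]. For a class with growth function $\mathcal S$, the probability that some set has count $X$ with $X-\mathbb EX>x\sqrt X$ is at most $4\mathcal S(2N)e^{-x^2/4}$.

By Sauer's lemma, $\log\mathcal S(2N)=O(d\log(eN/d))=o(k)$ for our class. A set violating the claim has $(X-\mathbb EX)/\sqrt X\ge(\kappa'-\kappa)\sqrt{k/\kappa'}$. The probability of this tends to zero. ∎

Finally, fix bounded functions $\psi_0,\psi_1$ supported on $[-1,0]$ with
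$$
\mathbb E\psi_0(Z)=\mathbb E[Z\psi_1(Z)]=1,\qquad\mathbb E[Z\psi_0(Z)]=\mathbb E\psi_1(Z)=0.
$$
They exist because $1$ and $x$ are linearly independent on that interval.

## Appendix B Proofs

### B.1 Proof of Theorem 1

After passing to a subsequence, one of the following three cases holds.

**Case 1: $L+A\to\infty$ and $d=o(nL)$.**

Here $\rho_*\sim\rho_0$ by Fact 1. We show that the uniform prior on the sphere of radius $\rho$ can be imitated, uniformly in $0<\rho\le(1-\eta)\rho_0$. Since $\eta$ is arbitrary, this proves (a). It also proves (b): the normal prior is a mixture of spheres whose radius is at most $\rho_0/2$ with probability tending to one.

Take $\theta,p,r$ from Lemma 3. Put
$$
q=\eta/4,\qquad\ell(x)=e^{\rho x-\rho^2/2},\qquad b=(p\ell-1)_+,\qquad\xi=pe^{-A-2\theta(L+A)}.
$$
Both $b$ and $b^{1+q}$ are at most $(p\ell)^{1+r}$. Since $\mathbb E\ell(Z)^{1+r}=e^{r(1+r)\rho^2/2}$, Lemma 3 gives
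$$
\mathbb Eb(Z)\le\xi,\qquad\mathbb Eb(Z)^{1+q}\le\xi .
$$
Moreover, $\xi\to0$. Since $n\le de^A$, we also have $N\xi\le de^{-\theta(L+A)}=o(d)$.

Define
$$
\psi=\mathbb E[b(Z)]\,\psi_0+\mathbb E[Zb(Z)]\,\psi_1,\qquad a=1+b-\psi .
$$
Then $\mathbb Ea(Z)=1$ and $\mathbb E[Za(Z)]=0$. By Hölder's inequality, $\sup|\psi|\le C\xi^{1/(1+q)}\le C\sqrt\xi$.

On $[-1,0]$ we have $p\ell\le p<3/4$, so $b=0$ and eventually $a\ge3/4$. Elsewhere $a=\max(1,p\ell)$. Thus
$$
a\ge p\ell\quad\text{everywhere.}\tag{B.1}
$$

The quantity $(1+y)^{1+q}-1-(1+q)y$ is at most $y^{1+q}$ for $y\ge0$, and at most $y^2$ for $y\ge-1$. Since $b$ and $\psi$ have disjoint supports,
$$
\mathbb Ea(Z)^{1+q}-1\le\mathbb Eb(Z)^{1+q}+\mathbb E\psi(Z)^2\le C\xi .
$$
So Lemma 2 applies to the artificial pool whose entries, given a uniform unit vector $u$, are independent with density $a(\langle u,\cdot\rangle)$ relative to $\mathcal N(0,I_d)$.

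By (B.1), this law is a mixture with the component $\mathcal N(\rho u,I_d)$ at weight $p$. List the first $n$ entries drawn from that component, or arbitrary entries if there are too few. The number available is binomial with mean $ne^{\theta L}$. This mean is at least $2^\theta n$, and it tends to infinity because $n\ge e^A$. By Chebyshev's inequality, at least $n$ entries are available with probability tending to one. On that event the listed values form an honest report. Lemma 1 completes this case.

**Case 2: $L\to\infty$ and $d\ge cnL$ for a fixed $c>0$.**

We show that $\mathcal N(0,\tau^2I_d)$ can be imitated whenever $d\tau^2\le(1-\eta)B^2$. This proves (b). Taking equality proves (a), because $d\to\infty$ and $B\ge\rho_*$.

*The artificial pool.* Draw $\mu$ from the prior, a uniform $n$-subset $S$, and independent standard normal vectors $g_i$. Set
$$
v_i=g_i+\mu\quad(i\in S),\qquad v_i=g_i-\frac{\gamma}{1-\gamma}\,\mu\quad(i\notin S).
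$$
The entries in $S$ form an honest report. Write
$$
u_S=\frac{\mathbf 1_S-\gamma\mathbf 1}{\sqrt{n(1-\gamma)}}\in\mathbb R^N,\qquad\beta=\frac{n\tau^2}{1-\gamma},\qquad Y_w=\sum_iw_iv_i\quad(w\in\mathbb R^N).
$$
The vector $u_S$ has unit length. Given $S$, the $d$ coordinates of the pool are independent $\mathcal N(0,I_N+\beta u_Su_S^\top)$ vectors. Call this law $\mathbb P_S$. Its density relative to the null is $\Lambda_S=h_\beta(Y_{u_S})$, where $h_\beta$ is the density of $\mathcal N(0,(1+\beta)I_d)$ relative to $\mathcal N(0,I_d)$.

Eventually $\beta\le(1-\eta/2)nB^2/d$. Convexity of $f$ and Fact 1 give
$$
\tfrac d2f(\beta)\le(1-\eta/2)nL,\qquad d\beta^2\le CnL,\qquad\beta\le C.\tag{B.2}
$$

For sets $S,S'$ with $|S\cap S'|=j$, put
$$
s=s_j=\langle u_S,u_{S'}\rangle=\frac{j-n\gamma}{n(1-\gamma)}\le\frac jn .
$$
A Gaussian integral gives
$$
\mathbb E_0[\Lambda_S\Lambda_{S'}]=(1-\beta^2s^2)^{-d/2}\le e^{d\beta^2s^2}\qquad\text{if }\beta^2s^2\le\tfrac12.\tag{B.3}
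$$
Let $\delta=L^{-1/2}$. Eventually $s\ge-\gamma/(1-\gamma)\ge-\delta$ for all pairs.

*Small overlaps.* For $0<x\le\delta$, concavity gives, eventually,
$$
\log\Big(1+\frac x{2\gamma}\Big)\ge\frac x\delta\log\Big(1+\frac\delta{2\gamma}\Big)\ge\frac{xL}{2\delta}.
$$
Since $1-\gamma\ge1/2$, Fact 2(iv) yields $\mathbb P[|s|\ge x]\le2e^{-nLx^2/(8\delta)}$. Hence $X=nLs^2\mathbf 1\{|s|\le\delta\}$ satisfies $\mathbb P[X>y]\le2e^{-y/(8\delta)}$ for all $y>0$. By (B.2) and (B.3), pairs with $|s|\le\delta$ contribute at most $\mathbb Ee^{CX}=1+O(\delta)$ to the second moment.

*A statistic that separates two overlapping sets.* Let $J$ have size $j\le n$, with $s_j>\delta$. Let $z_J$ be the unit vector proportional to $\mathbf 1_J-(j/N)\mathbf 1$. For every $S\supseteq J$, the inner product $\langle u_S,z_J\rangle$ is positive, and
$$
\langle u_S,z_J\rangle^2=\frac{j(1-\gamma)}{n(1-j/N)}\ge s_j .
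$$
The inequality rearranges to $(n-j)^2\ge0$.

The vector $\mathbf 1$ is orthogonal to $z_J$ and to every $u_S$. By rotating $z_J$ toward $\mathbf 1$, we obtain a unit vector $w_J$, depending only on $J$, such that
$$
\langle u_S,w_J\rangle=\sqrt{s_j}\qquad\text{for all }S\supseteq J .
$$
Under $\mathbb P_S$ we have $Y_{w_J}\sim\mathcal N(0,(1+\beta s_j)I_d)$. Therefore
$$
\mathbb E_0[\Lambda_S\mid Y_{w_J}]=h_{\beta s_j}(Y_{w_J})=:H_J .
$$
If $S\cap S'=J$, the vectors $w_J$, $u_S-\sqrt{s_j}\,w_J$ and $u_{S'}-\sqrt{s_j}\,w_J$ are mutually orthogonal. So, under the null, $\Lambda_S$ and $\Lambda_{S'}$ are conditionally independent given $Y_{w_J}$.

*Truncation.* Let $G_S$ be the event that $\log H_J\le(1-\eta/4)|J|L$ for all $J\subseteq S$ with $s_{|J|}>\delta$. Under $\mathbb P_S$, the variable $\log H_J$ has the law of
$$
\tfrac d2f(\beta s_j)+\tfrac12\beta s_j(\chi_d^2-d).
$$
By convexity and (B.2), the first term is at most $s_j(1-\eta/2)nL$. Apply Fact 2(i) with $x=n\sqrt L$. Except with probability $e^{-n\sqrt L}$, the second term is at most
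$$
s_j\beta(\sqrt{dx}+x)\le Cs_jnL^{3/4}.
$$
Since $ns_j\le j$, a union bound gives $\mathbb P_S[G_S^c]\le2^ne^{-n\sqrt L}\to0$. Let $\tilde\Lambda$ be the average of $\Lambda_S\mathbf 1_{G_S}$ over $S$. Then $\mathbb E_0\tilde\Lambda\to1$.

*Large overlaps.* Let $J=S\cap S'$, with $s_j>\delta$. Conditional independence and $\mathbb E_0H_J=1$ give
$$
\mathbb E_0[\Lambda_S\mathbf 1_{G_S}\Lambda_{S'}]\le\mathbb E_0\big[H_J^2\,\mathbf 1\{H_J\le e^{(1-\eta/4)jL}\}\big]\le e^{(1-\eta/4)jL}.
$$
By Fact 2(iv), these pairs contribute at most
$$
\sum_{j>\delta n}\binom nje^{-\eta jL/4}\le2^ne^{-\eta n\sqrt L/4}\to0 .
$$
Thus $\mathbb E_0\tilde\Lambda^2\le1+o(1)$, and Lemma 1 applies.

**Case 3: $L$ and $A$ are bounded.**

Only (b) is at issue. Now $d/n$ is bounded below, so $\rho_*^2\le C\sqrt{d/n}$. Use the pool of Case 2 without truncation. The assumption $d\tau^2=o(\rho_*^2)$ gives $d\beta^2=o(n)$ and $\beta\to0$. By Fact 2(iv), $\mathbb P[|s|\ge x]\le2e^{-nx^2/2}$. Hence (B.3) gives $\mathbb E_0\Lambda^2\le\mathbb Ee^{o(n)s^2}\to1$, and Lemma 1 applies. ∎

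### B.2 Proof of Theorem 2

**The mean test.** For $\kappa>1$, reject if $T_{\rm mean}\ge d+\kappa nB^2$. We have $\binom Nn\le e^{n(L+1)}$. By Fact 2(i) and convexity of $f$, the rejection probability under the null is at most
$$
\exp\{n(L+1)-\kappa nL\}\tag{B.4}
$$
for every reporter.

On an honest report, $T_{\rm mean}$ has mean $d+\lambda$ and variance $2d+4\lambda$, where $\lambda=n\|\mu\|^2$. Suppose that $\|\mu\|^2/(\kappa B^2)$ exceeds a fixed number greater than one. By Chebyshev's inequality and Fact 1, the probability of no rejection is
$$
O\big((d+\lambda)/\lambda^2\big)=O\big(1/(\kappa nL)\big).\tag{B.5}
$$
If $A=o(L)$ and $L\to\infty$, then $\rho_*\sim B$. Taking $\kappa=1+\eta$ proves (a) in this case.

**The tail test.** In the remaining case of (a), $A\ge cL$ and $A\to\infty$. Since $\rho_0\le\rho_*$, it suffices to detect $\rho=(1+\eta)\rho_0$. Put
$$
t=\sqrt{2A/(1+\eta)},\qquad k=n\bar\Phi(t),\qquad\kappa=2^{1-\sqrt{1+\eta}}<1 .
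$$
Reject if $T_{\rm tail}(t+\rho)\ge(1+\kappa)k/2$. We have
$$
k=d\exp\Big\{\Big(\frac\eta{1+\eta}-o(1)\Big)A\Big\}\gg d(1+L+A)=d\log(eN/d).
$$
Also $\rho t+\rho^2/2\ge\sqrt{1+\eta}\,L$. By Fact 2(ii) and $L\ge\log2$, it follows that $N\bar\Phi(t+\rho)\le\kappa k$. Lemma 4 shows that, with probability tending to one, even the whole null pool stays below the threshold.

On an honest report with $\|\mu\|\ge\rho$, the count in the direction $\mu/\|\mu\|$ is binomial with mean at least $k\to\infty$. So the test rejects with probability tending to one.

**Part (b).** If $L+A\to\infty$, use (a). If $L+A$ is bounded, then $B\le C\rho_*$. Use (B.4) and (B.5) with $\kappa=\omega$. ∎

### B.3 Proof of Theorem 3

**Upper bound.** If $\rho_I=\rho_*$, apply Theorem 2(b). Otherwise the alternatives satisfy
$$
m\|\mu\|^2\to\infty,\qquad m(n+m)\|\mu\|^4/d\to\infty .
$$
If $m>n$, then $m\|\mu\|^2\gg\sqrt d$. The chi-square test on the inspected results succeeds, by Chebyshev's inequality.

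If $m\le n$, use $Z_I$. Under the alternative, given the report, it is normal with unit variance and mean $\sqrt m\langle\mu,\bar v_P\rangle/\|\bar v_P\|$. We have $\langle\mu,\bar v_P\rangle=(1+o_P(1))\|\mu\|^2$ and $\|\bar v_P\|=O_P(\|\mu\|+\sqrt{d/n})$. So this mean tends to infinity in probability, uniformly over the alternatives. A slowly diverging threshold makes both errors vanish.

**Lower bound.** Take the normal prior with $d\tau^2=\rho_I^2/\omega$. It gives probability $1-o(1)$ to $\|\mu\|\ge\rho_I/\omega$, and it can be imitated by Theorem 1(b).

Given an honest report, Fact 4 shows that
$$
\sqrt m\,\bar v_I\sim\mathcal N\big(\sqrt m\,\hat\mu_n,\ (1+m\tau_n^2)I_d\big).
$$
The inspector's residuals are independent of the report and of $\bar v_I$, and their law does not depend on $\mu$. The expected Kullback–Leibler divergence of the inspected sample from a null sample is therefore
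$$
\tfrac m2\,\mathbb E\|\hat\mu_n\|^2+\tfrac d2f(m\tau_n^2)\le\min\{md\tau^2,\ m(n+m)d\tau^4\}\to0 .
$$
By Pinsker's inequality, the report and inspection together are within $o(1)$ of an honest report paired with an independent null inspection. The imitating reporter produces that pair up to $o(1)$. ∎

### B.4 Proof of Theorem 4

**Part (a), lower bound.** Write $\sigma=\sigma(\rho)>1$ and $M=M(\rho)$. Then $\sigma-\rho=1/\sigma$ and $M=\sigma\phi(1/\sigma)/\phi(1)$.

The logarithm of the density ratio of $\mathcal N(\rho,1)$ to $\mathcal N(0,\sigma^2)$ is concave and stationary at $x=\sigma$. The ratio there equals $M$. So the null law with $\Sigma=\mathrm{diag}(\sigma^2,1,\dots,1)$ is a mixture with the component $\mathcal N(\rho e_1,I_d)$ at weight $1/M$. If $N/M\ge(1+\eta)n$, the pool contains $n$ draws from this component with probability tending to one. The reporter selects them by rejection sampling.

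**Part (a), upper bound.** Fix $b\in(0,1)$ with $e^{-2b}\ge1-\eta/2$. Let $h=b/\sigma$ and $k=nb\phi(1/\sigma)\ge nb\phi(1)$. Reject if some slab $\{v:1\le\langle u,v\rangle\le e^h\}$, with $u\in\mathbb R^d$, contains at least $(1-3\eta/4)k$ reported values.

Since $x\phi(x)\le\phi(1)$, each slab has probability at most $h\phi(1)$ under any null law. Its expected count in the pool is at most $Nh\phi(1)\le(1-\eta)k$. Lemma 4 controls false rejections.

Under the alternative, some linear functional has law $\mathcal N(\rho',1)$ with $\rho'\ge\rho$. Put $y=\rho'+1/\sigma\ge\sigma$. The interval $[y,ye^h]$ defines one of the slabs, and it contains $[y,y+b]$. Its probability is at least $b\phi(1/\sigma+b)\ge(1-\eta/2)k/n$. So the test rejects with probability tending to one.

**Part (b), upper bound.** Let $\rho=e^{(1+\eta)L/(1-c)}$. Reject if
$$
W=\min_{u\in\mathbb R^d}\frac1n\sum_{i\text{ reported}}(1-\langle u,v_i\rangle)^2\le2/\rho^2 .
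$$
Under the alternative, some functional has mean one and variance at most $\rho^{-2}$. So the power tends to one.

Under the null, the columns of the data matrix of a fixed subset span a uniform $d$-dimensional subspace of $\mathbb R^n$. Hence $W\sim\mathrm{Beta}((n-d)/2,\,d/2)$. Bounding the normalizing integral below by its part on $[0,1/2]$ gives $\mathbb P[W\le y]\le2^{n/2}y^{(n-d)/2}$ for $d\ge2$. The probability of a false rejection is thus at most $e^{n(L+1)}2^n\rho^{-(n-d)}\to0$.

**Part (b), lower bound.** Let $\rho=e^{(1-\eta)L/(1-c)}$, and let $\ell$ be the density of $\mathcal N(1,\rho^{-2})$ relative to $\mathcal N(0,1)$. Fix a small $\theta\in(0,1)$. Put
$$
p=(1+\theta)\gamma,\qquad g=1-p(\psi_0+\psi_1),\qquad a=p\ell+g .
$$
Eventually $0\le g\le1+C\gamma$. Also $\mathbb Ea(Z)=1$ and $\mathbb E[Za(Z)]=0$.

Plant $a$ in a uniform direction $u$, as in Case 1 of Section B.1. The component of weight $p$ is $\mathcal N(u,\,I_d-(1-\rho^{-2})uu^\top)$, an alternative with effect size $\rho$. With probability tending to one, it supplies between $n$ and $n'=\lfloor(1+2\theta)n\rfloor$ entries.

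Expand
$$
\Lambda_u=\sum_Sp^{|S|}\prod_{i\in S}\ell(\langle u,v_i\rangle)\prod_{i\notin S}g(\langle u,v_i\rangle),
$$
and let $\tilde\Lambda_u$ keep the terms with $|S|\le n'$. Then $\mathbb E_0\tilde\Lambda_u\to1$.

Write $\nu=1-\rho^{-2}$. For normal variables $Z,Z'$ with correlation $s$, a Gaussian integral gives
$$
K(s):=\mathbb E[\ell(Z)\ell(Z')]=\frac{e^{s/(1+\nu s)}}{\sqrt{1-\nu^2s^2}}\le e\min\{(1-s^2)^{-1/2},\ \rho\}.
$$
Fix $s_0\in(0,1)$, and let $s=\langle u,u'\rangle$. We have $a-1=p(\ell-\psi_0-\psi_1)$, and $K(s_0)$ is bounded. So for $|s|\le s_0$,
$$
\sum_{k\ge2}a_k^2s^k\le(s/s_0)^2\sum_{k\ge2}a_k^2s_0^k\le C\gamma^2s^2 .
$$
Since $N\gamma^2=o(d)$, Fact 2(iii) shows that these pairs contribute at most $1+o(1)$ to the second moment.

For every $s$,
$$
\mathbb E_0[\tilde\Lambda_u\tilde\Lambda_{u'}]\le(1+C\gamma)^{2N}\sum_{|S|,|S'|\le n'}p^{|S\cup S'|}(pK(s))^{|S\cap S'|}\le e^{C_1n}\max\{1,pK(s)\}^{n'}.
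$$
Here we used $\sum_{S,S'}p^{|S\cup S'|}=(1+3p)^N$. The constant $C_1$ does not depend on $s_0$. By the density bound in Fact 2(iii), pairs with $|s|>s_0$ contribute at most
$$
2\sqrt d\,e^{C_1n}\Big[(1-s_0^2)^{(d-3)/2}+(ep)^{n'}\rho^{\,n'-d+3}\Big].
$$
The first summand gives a vanishing contribution if $s_0$ is close enough to one. The logarithm of the second contribution is
$$
nL\Big[-(1+2\theta)+\frac{(1-\eta)(1+2\theta-c)}{1-c}+o(1)\Big],
$$
which tends to $-\infty$ if $\theta$ is small. Lemma 1 completes the proof. ∎

### B.5 Proof of Theorem 5

We use $\Delta\sqrt{2\log n}+\Delta^2/2=L$ and $\rho_{\rm seq}^2\ge\Delta^2\ge L^2/(2\log N)$. In particular, $\Delta^2\gg n^{-1/2}$.

**Upper bound.** Fix $\theta>0$ with $(1+\eta)\sqrt{1-\theta}>1+\eta/2$. Let $u$ be the unit vector along the mean of the first $n'=\lceil(1-\theta)n\rceil$ reported values. Put $k=\min(L,\log n)$ and $\Delta'=(1+\eta/2)\Delta$. Define $t$ by $n\bar\Phi(t)=k$, so that $t\sim\sqrt{2\log n}$. Reject if a later reported value satisfies $\langle u,v\rangle\ge t+\Delta'$.

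Under the null, results that are still unread when $u$ is determined are standard normal given the past. By Fact 2(ii), the probability of a false rejection is at most
$$
N\bar\Phi(t+\Delta')\le k\,e^{L-\Delta't-\Delta'^2/2}\le Le^{-(\eta/2-o(1))L}\to0 .
$$
Under the alternative, $n\|\mu\|^2\to\infty$, and so
$$
\langle u,\mu\rangle=(1+o_P(1))\frac{\|\mu\|^2}{\sqrt{\|\mu\|^2+d/n'}} .
$$
This exceeds $\Delta'$ with probability tending to one. Each of the remaining $n-n'$ values then causes rejection independently with probability at least $k/n$. Since $k\to\infty$, the power tends to one.

**Lower bound.** It suffices to treat the effect size $(1-3\eta)\rho_{\rm seq}$ for $\eta<1/3$. Apply Lemma 3 with $A$ replaced by $\log n$ and with $\rho=(1-\eta)\Delta$. It gives $p=e^{-(1-\theta)L}$ and $r=O(\log n)$ such that
$$
p^re^{r(1+r)\rho^2/2}=o(1/n).\tag{B.6}
$$

Given a prior, let $\ell_i$ be the predictive density of the next honest result after $i$ results, relative to $\mathcal N(0,I_d)$. The reporter uses truncated rejection sampling (see [BP23]). After $i$ acceptances, it accepts the next value $x$ with probability $\min\{1,p\ell_i(x)\}$. It accepts automatically when all remaining values are needed.

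Each unforced draw is discarded with probability at least $1-p$. Summing over the acceptance times shows that the density of the report is at least
$$
\mathbb P[\mathrm{Bin}(N,p)\ge n]\prod_{i=0}^{n-1}\min\{\ell_i(x_{i+1}),\,1/p\}.
$$
The first factor tends to one. The product is at most the density of the honest report. Its total mass is at least $1-\sum_{i<n}\mathbb E\varepsilon_i$, where
$$
\varepsilon_i=\int(\ell_i-1/p)_+\,d\mathcal N(0,I_d)
$$
and the expectation is over honest histories.

For each $x$, the sequence $\ell_i(x)$ is a martingale. Hence $\mathbb E\varepsilon_i\le\mathbb E\varepsilon_n$. It remains to choose a prior with $\mathbb E\varepsilon_n=o(1/n)$. We use the bound
$$
\varepsilon_n\le\min\Big\{1,\ p^r\int\ell_n^{1+r}\,d\mathcal N(0,I_d)\Big\}.
$$

If $d<\sqrt n$, then $\rho_{\rm seq}\sim\Delta$. Take a point mass at a vector of length $\rho$, and apply (B.6).

If $d\ge\sqrt n$, take the normal prior with $d\tau^2=(1-2\eta)^2\rho_{\rm seq}^2$. It gives probability $1-o(1)$ to the alternative. By Fact 4, the predictive law is $\mathcal N(\hat\mu_n,(1+\tau_n^2)I_d)$, with $\tau_n^2\le1/n$. Moreover,
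$$
\lambda^2:=\mathbb E\|\hat\mu_n\|^2=\frac{(d\tau^2)^2}{d\tau^2+d/n}\le(1-2\eta)^2\Delta^2,\qquad d\tau_n^4\le\lambda^2/n .
$$
Since $r\tau_n^2\to0$, a Gaussian integral gives
$$
\begin{aligned}
\int\ell_n^{1+r}\,d\mathcal N(0,I_d)&=(1+\tau_n^2)^{-rd/2}(1-r\tau_n^2)^{-d/2}\exp\Big\{\frac{r(1+r)\|\hat\mu_n\|^2}{2(1-r\tau_n^2)}\Big\}\\
&\le\exp\Big\{\frac{r(1+r)}2\Big(\frac{\|\hat\mu_n\|^2}{1-r\tau_n^2}+d\tau_n^4\Big)\Big\}.
\end{aligned}
$$
By Fact 2(i), the expression in the inner parentheses is at most $\rho^2$, except with probability $e^{-d/C}=o(1/n)$. Now (B.6) gives $\mathbb E\varepsilon_n=o(1/n)$.

For either prior, evaluating and updating $\ell_i$ takes $O(d)$ operations per dataset. ∎
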